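# EXACT RATES OF APPROXIMATION AND ESTIMATION IN STORAGE SYSTEMS UNDER A DISCOUNTED CRITERION

Claude

*Autonomous unpublished manuscript*

We ask how fast the discounted optimal cost and an optimal policy can be learned from $t$ observed disturbances with unknown density, when the cost has no prescribed modulus of continuity. For the storage system of Minjárez-Sosa (2004), with a continuous cost and a continuous bounded demand density, every procedure can be arbitrarily slow. If the demand is a sum of $m\ge2$ independent unobserved parts, with densities bounded by a large constant, the minimax error has exact order $t^{-(m-1)/(2m)}$, in the worst case over bounded continuous costs. On this class, no plug-in method based on a cost-independent estimate of the demand distribution is even uniformly consistent. We also obtain the exact orders under Fourier, entropy and Hölder conditions. The lower bounds are for a sufficiently large initial stock. The upper bounds extend to additive disturbances in any dimension and to unbounded costs, under drift and localization conditions.

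*Keywords:* Markov control processes, discounted cost criterion, minimax lower bounds, storage systems

*AMS Subject Classification:* 93E10, 90C40, 62C20

## 1. INTRODUCTION

A controller who has observed $t$ disturbances, but does not know their density $\rho$, has two tasks: to estimate the optimal discounted cost $V^*$, and to choose a nearly optimal policy. The classical approach replaces $\rho$ by an estimator $\rho_t$ in the dynamic programming equation [4, 5]. Minjárez-Sosa [9] proved that a truncated version of this method is consistent for unbounded costs, provided that

$$E\|\rho_t-\rho\|_1=O(t^{-\gamma})\quad\text{for some }\gamma>0. \tag{1}$$

His example is the storage system

$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad x_t\ge0,\quad a_t\in[0,\theta], \tag{2}$$

with a continuous cost and a continuous bounded demand density. Condition (1) is an additional hypothesis there, and no rate of convergence to $V^*$ is given.

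Our objective is to determine which rates are possible for (2). Continuity of the cost, together with continuity and boundedness of the density, gives no rate for any procedure. On the other hand, polynomial rates do not require (1). If the demand is the total of $m\ge2$ independent orders with bounded densities, and only the total is observed, the optimal rate for both tasks is $t^{-(m-1)/(2m)}$. We also find the optimal rate for three other classes of densities.

On three of these four classes, the attainable error tends to zero polynomially, while the worst-case error of the scheme in [9] does not tend to zero. This holds for every estimator of the demand distribution chosen without regard to the cost. Our procedure instead lets the current approximation of $V^*$ determine which features of $\rho$ are estimated.

The lower bounds concern the worst bounded continuous cost, classes with sufficiently large bounds, and an initial stock of at least $8\theta$. The upper bounds hold for all additive systems that satisfy Assumption 3.1.

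Among later works, [8] treats the stability of the optimal cost under total variation and weak convergence. The rate $t^{-1/2}$ is obtained in [15] under Lipschitz hypotheses on the model, and [13] derives faster policy rates from a $t^{-1/2}$-accurate estimate of the action-value function. These results give no rate on our nonsmooth classes. Convolution structure is also used for root-$t$ density estimation, as in [11], but with smoothness assumptions and with summands recovered from the data. To our knowledge, the minimax rates below are new.

Several tools are borrowed. Soft thresholding and its exponent on $\ell_q$ balls are due to Donoho and Johnstone [3]. The covering argument in Section 5 is an entropy version of the sampling method of Croot and Sisask [1], followed by a minimum distance step as in Yatracos [14]. Fresh samples in value iteration are standard [10]. The lower bounds use Riesz products [16] and Fano's inequality [12], and their diagonal form follows the slow convergence theorems in [2].

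Sections 2 and 3 contain the model and the assumptions. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 verifies the assumptions in two examples.

## 2. MARKOV CONTROL MODELS

**Notation.** We write $\hat g(\omega)=\int g(s)e^{-2\pi i\omega\cdot s}ds$ and $\|v\|_w=\sup_x|v(x)|/w(x)$. Relative entropy is denoted by $D(\cdot\|\cdot)$. Cubes are closed and axis-parallel.

**Control model.** The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)$ of admissible actions are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The dynamics is

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad F(x,a,s)=\Gamma(G(x,a)-s),$$

where $G:\mathbb K\to\Re^k$ and $\Gamma:\Re^k\to X$ are known measurable functions. The disturbances are observable and i.i.d. Their density $\rho$ is unknown and vanishes outside a known Borel set $S$. The cost $c:\mathbb K\to[0,\infty)$ is known and measurable. System (2) corresponds to $G(x,a)=x+a$, $\Gamma(z)=z^+$ and $S=[0,\infty)$.

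**Control policies.** A policy $\pi$ selects admissible actions measurably from the observed history. Stationary policies are identified with measurable selectors $f(x)\in A(x)$. A policy computed from a sample of $t$ disturbances is evaluated on new, independent disturbances.

## 3. DISCOUNTED OPTIMALITY CRITERION

For $\alpha\in(0,1)$ put

$$V(\pi,x)=E_x^\pi\sum_{j\ge0}\alpha^jc(x_j,a_j),\qquad V^*(x)=\inf_\pi V(\pi,x),$$

and let $Pv(x,a)=\int v(F(x,a,s))\rho(s)\,ds$.

**Assumption 3.1.** (a) Each $A(x)$ is compact, and $c(x,\cdot)$ and $G(x,\cdot)$ are continuous on it.

(b) There are measurable functions $1\le W\le\bar W$ and a constant $\beta\in[1,1/\alpha)$ such that $c\le W$, $PW\le\beta W$ and $P\bar W\le\beta\bar W$ on $\mathbb K$.

(c) There are a state $x^\circ$, a countable Borel partition $\{X_i\}$ of $X$, and cubes $B_i$ of side $\ell_i\ge1$ with the following properties. For $x\in X_i$, $a\in A(x)$ and $s\in S$, we have $G(x,a)\in B_i$, and either $G(x,a)-s\in B_i$ or $F(x,a,s)=x^\circ$. Moreover,

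$$L:=\sum_i\frac{\ell_i^k\,w_i}{\inf_{X_i}\bar W}<\infty,\qquad w_i:=\max\Big\{W(x^\circ),\ \sup_{B_i}W\circ\Gamma\Big\}.$$

No continuity in the state is required. If $\|v\|_W<\infty$ and $x\in X_i$, part (c) gives

$$Pv(x,a)=v(x^\circ)+(g*\rho)(G(x,a)),\qquad g=(v\circ\Gamma-v(x^\circ))1_{B_i}. \tag{3}$$

Since $g$ is bounded, this expression is continuous in $a$. Thus the hypotheses of [9, Proposition 3.2] hold (see also [7, Section 8.3]), and we have the following.

**Proposition 3.2.** Under Assumption 3.1, with $K=(1-\alpha\beta)^{-1}$,

$$0\le V^*\le KW,\qquad V^*(x)=\min_{a\in A(x)}\{c(x,a)+\alpha PV^*(x,a)\}.$$

## 4. APPROXIMATION AND ESTIMATION

Fix a cube $Q\subset\Re^k$ with uniform distribution $\lambda$. We consider four classes $\mathcal D$ of densities, each with its own rate $r_t$.

| Class | Condition | $r_t$ |
|---|---|---|
| $\mathcal F(q,M)$, $0<q<2$ | $\int\lvert\hat\rho\rvert^q\le M$ | $t^{-(2-q)/4}$ |
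| $\mathcal S(m,M)$, $m\ge2$ | $\rho=\rho_1*\cdots*\rho_m$, with densities $\rho_i\le M$ | $t^{-(m-1)/(2m)}$ |
| $\mathcal E(\kappa)$, $\kappa\ge1$ | $\rho=\rho_1*\rho_2$, with $D(\rho_i\Vert\lambda)\le\kappa$ | $\sqrt\kappa\,t^{-1/4}$ |
| $\mathcal H(b,M)$, $0<b\le1$ | $\lVert\rho(\cdot+z)-\rho\rVert_1\le M\lvert z\rvert^b$ for all $z$ | $\sqrt{\log(2t)/t}$ |

By (3), a step of value iteration amounts to convolving known functions with $\rho$. The next lemma estimates such convolutions.

**Lemma 4.1.** Let $\mathcal D$ be one of these classes, $B$ a cube of side $\ell\ge1$, and $g$ a measurable function with $|g|\le1_B$. From $n\ge1$ observations one can construct a continuous function $T_ng$ on $B$ such that

$$\sup_{\rho\in\mathcal D}E\sup_B|T_ng-g*\rho|\le C_0\,\ell^k r_n.$$

The constant depends only on $k$ and the parameters of the class, and not on $\kappa$. If $g$ depends measurably on a parameter, then $T_ng(y)$ is jointly measurable in the parameter, the sample and $y$.

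Given $t\ge2$ observations, let $n=\lfloor\sqrt{t/2}\rfloor$. Form disjoint blocks of sizes $t_j=\lfloor t/(2j^2)\rfloor$, $1\le j\le n$, and set $v_{n+1}=0$. For $j=n,\dots,1$, use block $j$ to define

$$g_{ij}=\frac{(v_{j+1}\circ\Gamma-v_{j+1}(x^\circ))1_{B_i}}{Kw_i},$$

$$H_j(x,a)=c(x,a)+\alpha\big[v_{j+1}(x^\circ)+Kw_i\,(T_{t_j}g_{ij})(G(x,a))\big],\qquad x\in X_i.$$

Let $v_j(x)$ be the point of $[0,KW(x)]$ nearest to $\min_aH_j(x,a)$. This ensures that $|g_{ij}|\le1_{B_i}$ at every step. Finally, put $V_t=v_1$, and let $f_t(x)$ minimize $H_1(x,\cdot)$. The minima and the minimizer can be taken jointly measurable in the sample and the state [6, Appendix D].

**Theorem 4.2.** Suppose that $\rho\in\mathcal D$ and that Assumption 3.1 holds. Then, for $t\ge2$,

$$E\|V_t-V^*\|_{\bar W}+E\|V(f_t,\cdot)-V^*\|_{\bar W}\le Cr_t,$$

where $C$ depends only on $C_0,\alpha,\beta$ and $L$.

We now turn to system (2), and restrict all classes to densities on $[0,\infty)$. Choose units so that $\theta=1$, and fix $\alpha\in(0,1)$ and an initial stock $x\ge8$. Let $\mathcal C$ be the set of continuous costs with values in $[0,1]$. The minimax errors for the two tasks are

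$$\mathcal R_t^{\rm val}=\sup_{c\in\mathcal C}\inf_{\tilde V_t}\sup_{\rho\in\mathcal D}E|\tilde V_t-V^*(x)|,\qquad
\mathcal R_t^{\rm pol}=\sup_{c\in\mathcal C}\inf_{\tilde\pi_t}\sup_{\rho\in\mathcal D}E[V(\tilde\pi_t,x)-V^*(x)].$$

The infima run over all estimates and policies computed measurably from $t$ observations, with knowledge of $c$ and $\mathcal D$. We write $V_c^\mu$ for the optimal cost when the demand has distribution $\mu$.

**Theorem 4.3.** Suppose that $M$ is sufficiently large in terms of $q$, $m$ or $b$, that $Q=[0,7]$, and that $\kappa\ge6$. Then:

a) For each of the four classes there are $C_1,C_2>0$ such that, for all large $t$, both $\mathcal R_t^{\rm val}$ and $\mathcal R_t^{\rm pol}$ lie in $[C_1r_t,C_2r_t]$. For $\mathcal E(\kappa)$ this holds whenever $t\ge\kappa^2$, with constants independent of $\kappa$.

b) Let $0<q\le2$, and let $\epsilon_t>0$ tend to zero. There is a single cost $c\in\mathcal C$ with the following property. For every sequence $\{\tilde V_t\}$ there is a continuous density $\rho\le2$, supported in $[5,7]$ and satisfying $\int|\hat\rho|^q\le M$, such that

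$$\limsup_{t\to\infty}\frac{E|\tilde V_t-V^*(x)|}{\epsilon_t\,t^{-(2-q)/4}}=\infty.$$

The same holds for every sequence $\{\tilde\pi_t\}$, with numerator $E[V(\tilde\pi_t,x)-V^*(x)]$.

c) Let $\mathcal D$ be $\mathcal F(q,M)$, $\mathcal S(m,M)$ or $\mathcal E(\kappa)$. Put $m=1$ in the first case and $m=2$ in the third. For every $t$, and every estimator $\tilde\mu_t$ that takes values in the distributions on $[0,\infty)$ and does not depend on the cost,

$$\sup_{c\in\mathcal C}\sup_{\rho\in\mathcal D}E\big|V_c^{\tilde\mu_t}(x)-V_c^\rho(x)\big|\ge\frac{\alpha(1-\alpha)}{5\cdot2^m}.$$

**Remark 4.4.** (a) With $q=2$, part b) gives arbitrarily slow convergence. Its cost and density satisfy all the conditions of the example in [9, Section 6], including $E\xi_0>\theta$.

(b) Part c) covers both density estimators and the empirical distribution. For $c\in\mathcal C$ the truncation in [9] is inactive, and after $n_t$ iterations that scheme is within $\alpha^{n_t}/(1-\alpha)$ of $V_c^{\rho_t}$. Its worst-case error therefore does not tend to zero.

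(c) The logarithm for $\mathcal H$ cannot be removed by bounding any fixed number of derivatives of $\rho$. The proof includes this case.

(d) The entropy result does not follow from the Fourier result. A density proportional to $1/(s\log^3(1/s))$ on $(0,1/2)$ has finite entropy. Its self-convolution gives mass at least a constant times $\log^{-4}(1/z)$ to $[0,2z]$, so it is not even in $L_2$.

## 5. PROOF OF THEOREM 4.2

We first prove Lemma 4.1. Let $\mu_n$ be the empirical distribution. By Hoeffding's inequality, every finite set $Y$ satisfies

$$E\max_Y|g*\mu_n-g*\rho|\le\sqrt{2\log(2|Y|)/n}. \tag{4}$$

**The classes $\mathcal F$ and $\mathcal S$.** For complex $z$ let $\tau(z)=z(1-\delta/|z|)^+$, with $\tau(0)=0$. Define

$$T_ng(y)=\operatorname{Re}\int\tau\big(\hat g(\omega)\hat\mu_n(\omega)\big)e^{2\pi i\omega\cdot y}d\omega,\qquad \delta=\sqrt{\ell^k/M}\;n^{-(2+q)/4}.$$

The integrand is bounded and vanishes outside $\{|\hat g|>\delta\}$, a set of finite measure. Hence $T_ng$ is continuous. Also $\hat g,\hat\rho\in L_2$, so Fourier inversion for $g*\rho$ holds at every point.

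The bounds $|\tau(z+Z)-z|\le|Z|+\delta$ and $|\tau(z+Z)|\le|z|+(|Z|-\delta)^+$ give

$$|\tau(z+Z)-z|\le2\min\{|z|,\delta\}+(|Z|-\delta)^+\le2|z|^p\delta^{1-p}+\frac{|Z|^2}{4\delta},$$

where $p=2q/(2+q)<1$. Apply this with $z=\hat g\hat\rho$ and $Z=\hat g(\hat\mu_n-\hat\rho)$. We have $E|Z|^2\le|\hat g|^2/n$ and $\int|\hat g|^2\le\ell^k$. Hölder's inequality gives $\int|\hat g\hat\rho|^p\le\ell^{kp/2}M^{p/q}$. Therefore

$$E\sup|T_ng-g*\rho|\le2\ell^{kp/2}M^{p/q}\delta^{1-p}+\frac{\ell^k}{4n\delta}=\frac94\sqrt{M\ell^k}\;n^{-(2-q)/4}.$$

If $\rho\in\mathcal S(m,M)$, then $\int|\hat\rho|^{2/m}\le\prod_i\|\rho_i\|_2^{2/m}\le M$. Thus the same estimator applies with $q=2/m$.

**The class $\mathcal E$.** Let $\mathcal P=\{\mu:D(\mu\|\lambda)\le\kappa\}$. Let $\lambda'$ be uniform on the cube $B-Q$, and put $\kappa'=\kappa+\log(|B-Q|/|Q|)\le C\kappa\ell$. Define a seminorm on signed measures by

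$$[\![\mu]\!]=\sup\Big\{\Big|\int(g*\mu)\,d\nu\Big|:D(\nu\|\lambda')\le\kappa'\Big\}.$$

If $y\in B$ and the law of $\xi$ belongs to $\mathcal P$, then the law of $y-\xi$ is an admissible $\nu$. Consequently, for $\rho_1,\rho_2,\mu,\mu'\in\mathcal P$,

$$\sup_B|g*(\rho_1*\rho_2-\mu*\mu')|\le[\![\rho_1-\mu]\!]+[\![\rho_2-\mu']\!]. \tag{5}$$

We bound the covering number of $\mathcal P$. Let $j=\lceil\sqrt n\rceil$ and $\mu\in\mathcal P$. For $z\in Q^j$, let $\mu_z$ be its empirical distribution and $Z=g*(\mu_z-\mu)$. Under $\mu^{\otimes j}$, each $Z(y)$ is sub-Gaussian with variance parameter $1/j$, so $Ee^{jZ(y)^2/4}\le\sqrt2$. Hence

$$E_\mu=\Big\{z:\int e^{jZ^2/4}d\lambda'\le3\Big\}$$

has $\mu^{\otimes j}$-probability at least $1/2$. On $E_\mu$, the entropy inequality $\int\phi\,d\nu\le D(\nu\|\lambda')+\log\int e^\phi d\lambda'$, applied to $\phi=jZ^2/4$, gives

$$[\![\mu_z-\mu]\!]\le\varepsilon:=\sqrt{12\kappa'/j}.$$

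By the data processing inequality,

$$j\kappa\ge\tfrac12\log\frac1{\lambda^{\otimes j}(E_\mu)}-\log2,\qquad\text{so}\qquad\lambda^{\otimes j}(E_\mu)\ge\tfrac14e^{-2j\kappa}.$$

The sets $E_\mu$ and $E_{\mu'}$ are disjoint when $[\![\mu-\mu']\!]>2\varepsilon$. Thus $\mathcal P$ contains a $2\varepsilon$-net with at most $4e^{2j\kappa}$ elements. By (5), there are $J\le16e^{4j\kappa}$ continuous functions $U_1,\dots,U_J$ such that each $g*\rho$, $\rho\in\mathcal E(\kappa)$, is within $4\varepsilon$ of some $U_{i^*}$ on $B$.

For each pair $i,i'$ choose a point of $B$ maximizing $|U_i-U_{i'}|$, and let $Y$ be the set of these points. Let $T_ng$ be the first $U_i$ minimizing $\max_Y|U_i-g*\mu_n|$. With $\zeta=\max_Y|g*\mu_n-g*\rho|$, we obtain

$$\sup_B|T_ng-U_{i^*}|=\max_Y|T_ng-U_{i^*}|\le2(4\varepsilon+\zeta).$$

By (4), the expected error is at most

$$12\varepsilon+2\sqrt{2\log(2J^2)/n}\le C\sqrt{\kappa\ell}\;n^{-1/4}.$$

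To obtain measurability in a parameter, fix a countable $L_1$-dense subset of $\{g:|g|\le1_B\}$. The densities in $\mathcal P$ are uniformly integrable. Replacing $g$ by the first sufficiently close member of this subset therefore changes $g*\rho$ by at most $r_n$, uniformly over the class. We apply the construction to that member.

**The class $\mathcal H$.** This case is routine. We have $|g*\rho(y)-g*\rho(y')|\le M|y-y'|^b$. Divide each side of $B$ into $\lceil\ell n^{1/(2b)}\rceil$ equal parts, and interpolate the values of $g*\mu_n$ on this grid multilinearly. The interpolation error is at most $Mk^{b/2}n^{-1/2}$, and (4) bounds the error on the grid. This proves Lemma 4.1.

**The recursion.** Put

$$Z_j=\sum_i\frac{Kw_i}{\inf_{X_i}\bar W}\sup_{B_i}|T_{t_j}g_{ij}-g_{ij}*\rho|.$$

The functions $g_{ij}$ are independent of block $j$. Also $t_j\ge t/(4j^2)$, which implies $r_{t_j}\le2jr_t$. Lemma 4.1, applied conditionally, gives $EZ_j\le2jKLC_0r_t$. By (3),

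$$|H_j-(c+\alpha PV^*)|\le\big(\alpha Z_j+\alpha\beta\|v_{j+1}-V^*\|_{\bar W}\big)\bar W.$$

By Proposition 3.2, the right side also bounds $|v_j-V^*|$. Iterating, we get

$$|H_1-(c+\alpha PV^*)|\le Z\bar W,\qquad |V_t-V^*|\le Z\bar W,$$

where

$$Z=\alpha\sum_{j=1}^n(\alpha\beta)^{j-1}Z_j+K(\alpha\beta)^n,\qquad EZ\le Cr_t.$$

Since $f_t$ minimizes $H_1$,

$$c(x,f_t(x))+\alpha PV^*(x,f_t(x))\le V^*(x)+2Z\bar W(x).$$

Iterate this inequality along the controlled process, using $V^*\ge0$ and $P\bar W\le\beta\bar W$. The result is $V(f_t,x)\le V^*(x)+2KZ\bar W(x)$, which completes the proof. $\square$

## 6. PROOF OF THEOREM 4.3

The upper bounds in a) follow from Theorem 4.2 and Section 7. For the lower bounds we construct a decision problem on the circle $\mathbb T=\Re/\mathbb Z$ and embed it in (2).

**A problem on the circle.** Let $d\ge300$ and $e_j(s)=\cos(2\pi12^js)$, $1\le j\le d$. For $J\subset\{1,\dots,d\}$ and $\sigma\in\{-1,1\}^d$, write $e_J=\prod_{j\in J}e_j$ and $\sigma_J=\prod_{j\in J}\sigma_j$. The frequencies $\sum_{j\in J}\pm12^j$ are all distinct. Thus the $e_J$ have disjoint spectra, and on $\mathbb T$

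$$\|e_J\|_2^2=2^{-|J|},\qquad e_J*e_J=2^{-|J|}e_J,\qquad e_J*e_{J'}=0\quad(J\ne J'). \tag{6}$$

For $0<u\le d^{-1/2}$ set

$$\phi_{u,\sigma}=\operatorname{Im}\prod_{j=1}^d(1+iu\sigma_je_j)=\sum_{|J|\text{ odd}}(-1)^{(|J|-1)/2}u^{|J|}\sigma_Je_J.$$

Then $|\phi_{u,\sigma}|\le(1+u^2)^{d/2}<2$. In particular, with $\mathbf 1=(1,\dots,1)$, the function

$$h=\tfrac12-\tfrac14\phi_{d^{-1/2},\mathbf 1}$$

takes values in $[0,1]$.

A *$(d,\eta,u)$-family*, where $0<\eta\le1$ and $0<u\le d^{-1/2}$, is a family of probability densities on $\mathbb T$ of the form

$$R_\sigma=1+\eta\sum_{J\ne\emptyset}\gamma_Ju^{|J|}\sigma_Je_J,$$

with $|\gamma_J|\le1$ for all $J$ and $\gamma_J=1$ for $|J|=1$. Put $\Delta=\eta u\sqrt d/8$. By (6),

$$\int R_\sigma\log R_\sigma\le\|R_\sigma-1\|_2^2\le\eta^2\big((1+u^2/2)^d-1\big)\le\eta^2u^2d. \tag{7}$$

Greedy selection and Hoeffding's inequality give a set $\Sigma\subset\{-1,1\}^d$ with $|\Sigma|\ge e^{d/8}$ and $\sigma\cdot\sigma'\le d/2$ for distinct members.

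**Lemma 6.1.** For each $(d,\eta,u)$-family there is a finite set of continuous functions $p:\mathbb T\to[0,\Delta]$ with the following property. Let $\sigma$ be uniform on $\Sigma$, and let $O$ be an observation from which $\sigma$ cannot be guessed with probability above $1/16$. Then, for some $p$ in the set, $\Psi_\sigma=p+h*R_\sigma-\frac12$ satisfies

$$\Pr\{|v(O)-\min\Psi_\sigma|\ge\Delta/7\}\ge\tfrac14,\qquad \Pr\{\Psi_\sigma(y(O))-\min\Psi_\sigma\ge\Delta/7\}\ge\tfrac14$$

for all measurable real-valued $v$ and $\mathbb T$-valued $y$.

*Proof.* Write $h*R_\sigma=\frac12-\Delta\Xi_\sigma$ and $z=u\sqrt d/2\le1/2$. By (6), separating the terms with $|J|=1$,

$$\Big|\Xi_\sigma-\frac1d\sum_j\sigma_je_j\Big|\le\frac{\sinh z-z}{z}\le\frac1{20}.$$

Let $y_\sigma=\frac14\sum_j(1-\sigma_j)12^{-j}$. Modulo one, $12^jy_\sigma$ is within $1/22$ of $(1-\sigma_j)/4$. Hence $\sigma_je_j(y_\sigma)\ge\cos(\pi/11)>0.95$. For distinct $\sigma,\sigma'\in\Sigma$ it follows that

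$$|\Xi_\sigma|\le1.05,\qquad\Xi_\sigma(y_\sigma)\ge0.9,\qquad\Xi_\sigma(y_{\sigma'})\le0.6. \tag{8}$$

Let $\Lambda$ be a common Lipschitz constant of the functions $h*R_\sigma$. For $T\subset\Sigma$ define

$$p_T(y)=\min\Big\{\Delta,\ \Lambda\min_{\sigma'\in T}\operatorname{dist}(y,y_{\sigma'})\Big\},\qquad p_\emptyset=\Delta.$$

For nonempty $T$, let $\sigma_T(y)$ be the first minimizing $\sigma'$. With $p=p_T$ we have:

(i) If $\sigma\in T$, then $\min\Psi_\sigma\le-0.9\Delta$.

(ii) If $\Psi_\sigma(y)<-0.6\Delta$, then $\sigma=\sigma_T(y)\in T$.

Statement (i) follows by evaluating at $y_\sigma$. In (ii), (8) forces $p_T(y)<\Delta$. The Lipschitz bound then gives $\Psi_\sigma(y)\ge-\Delta\Xi_\sigma(y_{\sigma_T(y)})$, and (8) proves the claim.

Now choose $T$ by including each element independently with probability $1/2$. Let $\Pi$ be the posterior distribution of $\sigma$ given $O$. Then

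$$E_T|\Pi(T)-\tfrac12|\le\tfrac12\Big(\sum_\sigma\Pi(\sigma)^2\Big)^{1/2}\le\tfrac12\big(\max_\sigma\Pi(\sigma)\big)^{1/2}.$$

Since $E\max_\sigma\Pi(\sigma)\le1/16$, some fixed $T$ satisfies $E|\Pi(T)-\frac12|\le\frac18$. For this $T$, we have $\Pr\{\sigma\in T\}\ge3/8$, and every test of the event $\{\sigma\in T\}$ errs with probability at least $3/8$.

By (i) and (ii), the test $v(O)<-0.75\Delta$ is correct whenever $|v(O)-\min\Psi_\sigma|<\Delta/7$. This proves the first inequality. With probability at least $3/8-1/16$, we have both $\sigma\in T$ and $\sigma_T(y(O))\ne\sigma$. In that case $\Psi_\sigma(y(O))-\min\Psi_\sigma\ge0.3\Delta$, which proves the second. $\square$

We check the hypothesis of the lemma by Fano's inequality. Suppose that, for each $\sigma$, the law of $O$ has relative entropy at most $d/400$ with respect to one fixed law. Then the probability of guessing $\sigma$ is at most

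$$\frac{d/400+\log2}{d/8}<\frac1{25}. \tag{9}$$

**Embedding in the storage system.** Let $\chi:\Re\to[0,1]$ be Lipschitz, equal to one on $[x-7,x-4]$, and zero outside $(x-8,x-3)$. For continuous $p,h:\mathbb T\to[0,1]$ and a positive integer $N$, define

$$c(x',a)=\alpha(1-|x'-x|)^+p(Na)+\chi(x')h(N(x'-x)). \tag{10}$$

This cost belongs to $\mathcal C$. If the demand lies in $[5,7]$, every policy gives $x_1\in[x-7,x-4]$ and $x_j\le x-8$ for $j\ge2$. If moreover $N\xi_0\bmod1$ has density $R$, then

$$V(\pi,x)=\alpha(p+h*R)(Na_0),\qquad V^*(x)=\alpha\min_{\mathbb T}(p+h*R). \tag{11}$$

Let $\psi_m$ be the convolution of the uniform density on $[0,1/m]$ with a fixed $C^\infty$ density supported in $[5/m,6/m]$. Then $\psi_m\le m$. If $m$ divides $N$, then $N\xi\bmod1$ is uniform when $\xi$ has density $\psi_m$ or $\psi_m^{*m}$.

Suppose that $R=R^1*\cdots*R^m$, where the $R^i$ are trigonometric polynomial densities on $\mathbb T$. For $N$ divisible by $m$, put

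$$\rho=\rho_1*\cdots*\rho_m,\qquad\rho_i(s)=\psi_m(s)R^i(Ns). \tag{12}$$

This is a density on $[5,7]$, under which $N\xi_0\bmod1$ has density $R$. Furthermore,

$$\|\rho-\psi_m^{*m}R(N\cdot)\|_1\to0\quad\text{as }N\to\infty. \tag{13}$$

To see this, expand the $R^i$ in their finite Fourier series. The terms with equal frequencies $n_1=\dots=n_m$ sum to $\psi_m^{*m}R(N\cdot)$. Each remaining term has Fourier transform proportional to $\prod_i\hat\psi_m(\omega-n_iN)$, which tends to zero in $L_1$. That term therefore tends to zero uniformly, and it is supported in $[5,7]$. For $m=1$ the difference in (13) vanishes, and we take $N=1$.

Now consider a $(d,\eta,u)$-family that has such factorizations and satisfies

$$t\eta^2u^2\le1/400. \tag{14}$$

By (7), bound (9) applies to $t$ observations from $\psi_m^{*m}R_\sigma(N\cdot)$. By (13), for large $N$ the guessing probability under (12) is below $1/16$. Lemma 6.1 and (11) then give

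$$\min\{\mathcal R_t^{\rm val},\mathcal R_t^{\rm pol}\}\ge\alpha\Delta/28, \tag{15}$$

provided that the densities (12) belong to $\mathcal D$.

**Proof of a).** We give a family for each class. In each case (14) holds, and $d\ge300$ and $du^2\le1$ in the stated range of $t$.

*The class $\mathcal F(q,M)$.* Take $m=1$, $u=(400t)^{-1/2}$, $d=\lfloor u^{-q}\rfloor$ and $R_\sigma=1+\frac12\phi_{u,\sigma}$. Then $\Delta\asymp t^{-(2-q)/4}$. For $0<q\le2$ we have

$$\sum_n|\hat\phi_{u,\sigma}(n)|^q\le(1+2u^q)^d\le e^2,\qquad\int|\widehat{\psi_1R}|^q\le C_q\sum_n|\hat R(n)|^q. \tag{16}$$

For the second inequality, write $\widehat{\psi_1R}(\omega)=\sum_n\hat R(n)\hat\psi_1(\omega-n)$ and recall that $\hat\psi_1$ decreases rapidly. Then use subadditivity if $q\le1$, and Hölder's inequality if $q>1$. By (16), the densities belong to the class when $M$ is large.

*The class $\mathcal S(m,M)$.* Take $w=(400t)^{-1/(2m)}$ and $d=\lfloor w^{-2}\rfloor$. Let

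$$R^1=1+\tfrac12\phi_{w,\sigma},\qquad R^2=\dots=R^m=1+\tfrac12\phi_{w,\mathbf 1}.$$

By (6), their convolution is a family with $\eta=2^{-m}$ and $u=2^{1-m}w^m$. Thus $\Delta\asymp w^{m-1}\asymp t^{-(m-1)/(2m)}$, and $\rho_i\le2m$.

*The class $\mathcal E(\kappa)$.* Take $m=2$, $w=(400t)^{-1/4}$ and $d=\lfloor\kappa w^{-2}\rfloor$. Let

$$R^1=\prod_j(1+w\sigma_je_j),\qquad R^2=\prod_j(1+we_j).$$

Their convolution is a family with $\eta=1$ and $u=w^2/2$. Hence $\Delta\asymp\sqrt\kappa\,t^{-1/4}$, with absolute constants. By Jensen's inequality,

$$\int R^i\log R^i\le\log\|R^i\|_2^2=d\log(1+w^2/2)\le\kappa/2.$$

Therefore $D(\rho_i\|\lambda)\le\log14+\kappa/2\le\kappa$.

*The class $\mathcal H(b,M)$.* Fix an integer $\nu\ge1$. Take $m=1$ and

$$d=\Big\lfloor\frac{\log t}{4\nu\log12}\Big\rfloor,\qquad u=d^{-1/2},\qquad\eta=\sqrt{\frac d{400t}},\qquad R_\sigma=1+\eta\phi_{u,\sigma}.$$

Then $\Delta\asymp\sqrt{\log t/t}$. The degree of $\phi_{u,\sigma}$ is at most $2t^{1/(4\nu)}$, so by Bernstein's inequality its first $\nu$ derivatives are $O(t^{1/4})$. Thus $\psi_1R_\sigma\to\psi_1$ in $C^\nu$, uniformly in $\sigma$. This gives membership in the class for large $M$, and also Remark 4.4(c).

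In all four cases, (15) is the required lower bound.

**Proof of b).** We superpose the first construction at infinitely many scales. At level $l$ put $u_l=(400t_l)^{-1/2}$ and $d_l=\lfloor u_l^{-q}\rfloor$, and use the family $1+\eta_l\phi_{u_l,\sigma^l}$. Denote the associated objects by $\Sigma_l,h_l,p_l,\Psi_l,\Delta_l$. Let

$$\delta_l=\eta_l\Delta_l\asymp\eta_l^2\,t_l^{-(2-q)/4}.$$

Choose the parameters recursively, in the following order.

1. Choose $0<\eta_l\le8^{-l}$ with $\eta_l\le2^{-l}\delta_i/1000$ for all $i<l$.
2. Choose $t_l$, increasing in $l$, so large that $d_l\ge300$ and $\delta_l\ge l\,\epsilon_{t_l}t_l^{-(2-q)/4}$.
3. Put $N_1=1$. For $l>1$, choose an integer $N_l>2\cdot12^{d_{l-1}}N_{l-1}$ such that $\Phi_l=\sum_{i<l}\eta_i\Psi_i(N_i\cdot)$ varies by at most $\delta_l/1000$ on intervals of length $1/N_l$. We require this for all the finitely many choices of $p_i$ and $\sigma^i$, $i<l$.

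Let the $\sigma^l$ be independent and uniform on $\Sigma_l$, and set

$$R=1+\sum_l\eta_l\phi_{u_l,\sigma^l}(N_l\cdot),\qquad\rho=\psi_1R.$$

The series converges uniformly, its terms have disjoint spectra, and $1/2\le R\le3/2$. By (16), $\rho$ has all the properties listed in b).

Let $O_l$ consist of $t_l$ demands together with all $\sigma^i$, $i\ne l$. Compare its law with the law obtained by deleting term $l$ from $R$. The resulting density on $\mathbb T$ is still at least $1/2$, so by (7) the relative entropy is at most $2t_l\eta_l^2u_l^2d_l\le d_l/400$. By (9), Lemma 6.1 applies to $O_l$. Fix the function $p_l$ that it provides.

Use (10) with $N=1$, $p=\sum_l\eta_lp_l(N_l\cdot)$ and $h=\sum_l\eta_lh_l(N_l\cdot)$. This cost does not depend on the $\sigma^l$. Since the spectra are disjoint,

$$p+h*R=\tfrac12\sum_l\eta_l+\Theta,\qquad\Theta=\sum_l\eta_l\Psi_l(N_l\cdot).$$

As $|\Psi_i|\le1$, the terms beyond level $l$ sum to at most $\delta_l/1000$ in absolute value. Every interval of length $1/N_l$ contains a minimizer of $\Psi_l(N_l\cdot)$. Hence

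$$|\min\Theta-\min\Phi_l-\eta_l\min\Psi_l|\le2\delta_l/1000,$$

$$\Theta(y)-\min\Theta\ge\eta_l\big(\Psi_l(N_ly)-\min\Psi_l\big)-3\delta_l/1000.$$

The function $\Phi_l$ is determined by $O_l$. By (11), an estimate or a policy for the storage system thus yields an estimate or a decision for Lemma 6.1. In either task, the loss at time $t_l$ is therefore at least $\alpha\delta_l/8$ with probability at least $1/4$.

Let $P_l$ be the conditional probability of this event given $(\sigma^i)_{i\ge1}$. The reverse Fatou lemma gives $E\limsup_lP_l\ge1/4$. So $\limsup_lP_l\ge1/4$ for some fixed sequence $(\sigma^i)$. For the corresponding density, the choice of $t_l$ proves b).

**Proof of c).** Denote the supremum in c) by $\varepsilon$. For $N$ divisible by $m$, let $\rho^N$ be given by (12) with $R^i(s)=1+\cos2\pi s$. Then

$$\rho^N\in\mathcal D,\qquad\rho^N\le2^m\psi_m^{*m},\qquad\int\cos(2\pi Ns)\rho^N(s)\,ds=2^{-m}.$$

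Write $E_N$ for expectation under $\rho^N$, and $\operatorname{at}(\mu)$ for the total mass of the atoms of $\mu$ in $[0,8)$. We show that accuracy for some costs requires this mass to be small, while accuracy for others requires it to be large.

First let $U$ be an open dense subset of $(0,x+1)$, of measure at most $\zeta$, with $x\notin U$. Choose continuous costs $c_n(x')$ in $\mathcal C$ decreasing to $1-1_U(x')$. Under $\rho^N$, any policy visits $U$ at a given time with probability at most $\zeta\|\rho^N\|_\infty$. Hence

$$V_{c_n}^{\rho^N}(x)\ge\frac{1-\zeta\|\rho^N\|_\infty}{1-\alpha}.$$

For finitely many points $s_i\in[0,8)$, some $a\in(0,1)$ places all the points $x+a-s_i$ in $U$, because each requirement defines an open dense set of actions. Thus every $\mu$ satisfies

$$\lim_nV_{c_n}^\mu(x)\le\frac1{1-\alpha}-\alpha\operatorname{at}(\mu).$$

Letting $n\to\infty$ and then $\zeta\to0$, we obtain, for every $N$,

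$$\alpha E_N\operatorname{at}(\tilde\mu_t)\le\varepsilon. \tag{17}$$

Next put $g_\pm(x')=\frac12\chi(x')(1\pm\cos2\pi N(x-x'))$. Let $\Lambda$ be a Lipschitz constant of both functions, and define

$$c_\pm(x',a)=\tfrac12\big[(1-\alpha)g_\pm(x')+\min\{1,\Lambda a\}\big].$$

For any demand distribution $\mu$, the discounted cost of never ordering has values in $[0,1/2]$ and Lipschitz constant at most $\Lambda/2$. An order $a$ can therefore save no more than it costs. So this function solves the optimality equation, and

$$V_{c_+}^\mu(x)-V_{c_-}^\mu(x)=\frac{1-\alpha}2\int\cos(2\pi Ns)\,\vartheta_\mu(ds),\qquad\vartheta_\mu(ds)=\chi(x-s)\sum_{j\ge1}\alpha^j\mu^{*j}(ds).$$

For $\mu=\rho^N$ this difference equals $\alpha(1-\alpha)2^{-m-1}$. In general, the atomic part of $\vartheta_\mu$ has mass at most

$$\sum_{j\ge1}\alpha^j\operatorname{at}(\mu)^j\le\frac{\alpha\operatorname{at}(\mu)}{1-\alpha}.$$

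Let $\vartheta'$ be the nonatomic part of $\vartheta_{\tilde\mu_t}$. Using (17), we conclude that

$$\alpha(1-\alpha)2^{-m-1}\le2\varepsilon+\varepsilon/2+E_N|\widehat{\vartheta'}(N)|. \tag{18}$$

Wiener's lemma [16] states that the squared moduli of the Fourier coefficients of a finite nonatomic measure on $\mathbb T$ tend to zero in Cesàro mean. Apply it, for each sample, to the image of $\vartheta'$ under $s\mapsto ms\bmod1$. The law of the sample under $\rho^N$ is at most $2^{mt}$ times its law under $\psi_m^{*m}$. By dominated convergence, the last term of (18) has lower limit zero along multiples of $m$. Hence $\varepsilon\ge\alpha(1-\alpha)2^{-m}/5$. $\square$

## 7. EXAMPLES

**The storage system.** Consider (2) with a measurable cost that is continuous in $a$ and satisfies $0\le c(x,a)\le\bar ce^{\lambda x}$, where $\bar c\ge1$ and $\lambda\ge0$ are constants. Suppose that

$$Ee^{\lambda(\theta-\xi_0)^+}\le\beta_1<1/\alpha.$$

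This includes the example in [9], where $\alpha=1/2$ and one can take $\beta_1=1+Ee^{\lambda(\theta-\xi_0)}<2$. Choose $\delta>0$ such that $\beta:=\beta_1e^{\delta\theta}<1/\alpha$, and put

$$W(x)=\bar ce^{\lambda x},\qquad\bar W(x)=\bar ce^{(\lambda+\delta)x}.$$

Both drift inequalities follow from $(x+a-s)^+\le x+(\theta-s)^+\le x+\theta$. Take $x^\circ=0$, $X_i=[i-1,i)$ and $B_i=[0,i+\theta]$. Then

$$L=e^{\lambda(1+\theta)}\sum_{i\ge1}(i+\theta)e^{-\delta(i-1)}<\infty,$$

so Assumption 3.1 holds. For $c\in\mathcal C$ we may take $\lambda=0$ and $\bar c=\beta_1=1$, whatever the demand density. This gives the uniform upper bounds in Theorem 4.3 a).

**A nonlinear system.** Let $x_{t+1}=G(x_t,a_t)-\xi_t$ in $\Re^k$, with $S$ bounded. Suppose that Assumption 3.1(a) holds, that $|G(x,a)|\le|x|+b_0$, and that $c(x,a)\le(1+|x|)^p$, where $b_0,p\ge0$. Put $b_1=b_0+\sup_S|s|$ and

$$W(x)=(R+|x|)^p,\qquad\bar W(x)=(R+|x|)^{p+k+2}.$$

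The drift inequalities hold with $\beta=(1+b_1/R)^{p+k+2}$, which is below $1/\alpha$ for large $R$. With $X_i=\{i-1\le|x|<i\}$, $B_i=[-i-b_1,i+b_1]^k$ and $x^\circ=0$, the terms of $L$ are $O(i^{-2})$. Theorem 4.2 therefore applies, with exponents independent of $k$, although $G$ and $c$ need only be measurable in the state.
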